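# Warped softmax regression and the nearest-neighbor rule: a tight quasi-polynomial bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Euclidean space, choosing the nearer of two prototypes is a linear classifier. Warped softmax regression is the counterpart of a linear classifier under dynamic time warping (dtw). We ask whether it contains the dtw nearest-neighbor rule, and what elasticity (number of rows of its weight matrices) this takes. The main results are (i) the Nearest-Neighbor Theorem, (ii) the Shift Theorem, and (iii) the Interleaving Theorem. The first concerns two quantized prototypes of length $n$ under the absolute local cost. It states that elasticity $n^{\Theta(\log n)}$ is sufficient and, in the worst case, necessary, even with arbitrary real weights. An approximate version holds for the squared cost. The second states that adding a constant to the data can raise the elasticity of a classifier from $n$ to $n^{\Theta(\log n)}$. Both effects arise because the model receives the constant input $1$ only once. The third theorem shows that polynomial elasticity suffices if this constant is repeated between the observations.

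**Keywords** Time series · Dynamic time warping · Softmax regression · Nearest neighbors · Lower bounds

## 1 Introduction

Linear models and nearest-neighbor rules are linked by the identity
$$\|x\|^2-\|x-y\|^2=2y^{\mathsf T}x-\|y\|^2 .$$
The term $\|x\|^2$ is the same for all prototypes $y$, and the right-hand side is affine in $x$. Softmax regression can therefore implement every Euclidean nearest-neighbor rule with one prototype per class, at no extra cost.

For time series, the Euclidean distance is commonly replaced by the *dynamic time warping* (dtw) distance [10]. Jain [5–7] made the corresponding replacement for the inner product. His *warped product* aligns a time series with a weight matrix, whose number of rows is called the *elasticity*. In [7], he proposes the resulting *warped softmax regression* (WSR) as a fast alternative to the dtw nearest-neighbor rule and reports comparable accuracy at small elasticities.

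This raises the question of whether the Euclidean link survives warping. Can WSR implement the rule that it is meant to replace, and at what elasticity? To our knowledge, the question has not been asked. The closest result is [6, Theorem 3.4], by which every maximum of finitely many linear functions is a warped product if the set of admissible warping paths may be chosen freely. For the rules below, such maxima need $2^{n^{\Omega(1)}}$ components, where $n$ is the length of the series.

In this article, we answer the question for the unconstrained model of [7]:

1. Nearest neighbors: WSR implements the dtw rule for the absolute local cost and integer prototypes. For two prototypes with values up to $n$, the worst-case elasticity is $n^{\Theta(\log n)}$.
2. Approximation: For the squared cost, approximating the log-odds within a small $\varepsilon$ by bounded discriminants takes elasticity $\varepsilon^{-\Theta(\log n)}$. So does separating a Euclidean ball with margin $\varepsilon$ by a single, unrestricted discriminant.
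3. Origin dependency: Moving the zero of the measurement scale can increase the elasticity of a WSR classifier from $n$ to $n^{\Theta(\log n)}$.
4. A remedy: If the constant $1$ is inserted between all observations, elasticity $\mathcal O(n^4)$ per prototype suffices.

Euclidean nearest-neighbor rules have been related to max-linear classifiers and threshold circuits in [2, 4]. The order $n^{\Theta(\log n)}$ also occurs for parametric shortest paths in planar graphs [3]. There it counts the linear pieces produced by a small graph, whereas we bound the size of the grid needed for a given classifier. Jukna [8] proves size and depth lower bounds for max-plus and min-plus circuits. Those bounds concern computations without subtraction, whereas WSR subtracts two scores and only needs the sign to be right.

Our constructions use two classical ideas: storing a running sum in the state of a dynamic program [1], and Savitch's midpoint recursion [11]. Our lower bound adds up entropy over all time scales, following the information transfer method of Pătraşcu and Demaine [9]. The new ingredients are a short encoding of warping paths and a dilation argument that forces this encoding to carry information.

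## 2 Preliminaries

This section fixes the notation for both classifiers. We write $[n]=\{1,\dots,n\}$. Logarithms and entropies $H$ are to base two, implied constants are absolute, and $n$ is sufficiently large.

### 2.1 Warped softmax regression

A *warping path* $p$ leads from the top left to the bottom right cell of a grid by steps down, right, or diagonally down and right. In column $j$ it occupies a segment $[a_j,b_j]$ of rows, and $a_{j+1}\in\{b_j,b_j+1\}$.

Let $W=(w_{ij})$ have rows $1,\dots,m$ and columns $0,\dots,d$. Following [7], the *$p$-embedding* $w_p$ is the vector whose $j$th element is $w_{a_jj}+\dots+w_{b_jj}$. The *warped product* with $z=(z_0,\dots,z_d)$ is
$$W\otimes z=\max_p\sum_{(i,j)\in p}w_{ij}z_j=\max_p\,w_p^{\mathsf T}z .$$
A *warped-linear function* of elasticity $m$ on $\mathbb R^n$ has the form $f(x)=W\otimes(1,x)$. We put $x_0=1$. A *WSR model* of elasticity $m$ consists of one such discriminant $f_k$ for each class $k$. Its log-odds are the differences $f_k-f_l$.

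### 2.2 Nearest-neighbor rules

For $x,y\in\mathbb R^n$ and $q\in\{1,2\}$, let
$$\operatorname{dtw}_q(x,y)=\min_p\sum_{(i,j)\in p}|x_j-y_i|^q,$$
where $p$ ranges over the warping paths through $[n]\times[n]$. Each class $k$ has a finite non-empty set $\mathcal Y_k$ of prototypes. The *nearest-neighbor rule* chooses the class with the largest score
$$g_k(x)=-\min_{y\in\mathcal Y_k}\operatorname{dtw}_q(x,y).$$

A model *implements* a rule with scores $g_k$ on a set $\mathcal U$ if, for all $x\in\mathcal U$, the value $f_k(x)$ is the unique largest discriminant whenever $g_k(x)$ is the unique largest score.

## 3 The elasticity of nearest-neighbor rules

In this section, we state and discuss the results. The proofs follow in Sect. 4. We work with positive time series. Bounded data can be made positive by adding one constant to all inputs and prototypes, which changes no dtw-distance.

### 3.1 A nearest-neighbor theorem

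For the absolute cost, the decision boundary is piecewise linear, so we may ask for an exact implementation.

**Theorem 1** (Nearest-Neighbor Theorem) *Let $q=1$.*

*(a) Suppose that each class has at most $N$ prototypes, all from $[n]^n$. Then a WSR model of elasticity $N\cdot n^{\mathcal O(\log n)}$ satisfies $f_k-f_l=g_k-g_l$ on $[1,n]^n$ for all $k,l$.*

*(b) There are two prototypes in $[n]^n$ such that every WSR model that implements their nearest-neighbor rule on $[1,n]^n$ has elasticity $n^{\Omega(\log n)}$.*

The rule in (b) can be evaluated in time $\mathcal O(n^2)$, yet no WSR model with polynomially many weights implements it. Weight sharing still helps considerably: we show in Sect. 4.5 that max-linear discriminants need $2^{n^{\Omega(1)}}$ components for the same rule.

### 3.2 Approximate versions

For the squared cost, the decision boundary can be curved, so we have to approximate.

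**Theorem 2** *Let $q=2$ and $0<\varepsilon\le n^{-5}$. Consider the conditions*
$$|f_k|\le\varepsilon^{-1/2}\quad\text{and}\quad|(f_k-f_l)-(g_k-g_l)|\le\varepsilon\qquad\text{on }[1,2]^n\text{ for all }k,l.\tag{1}$$

*(a) Suppose that each class has at most $N$ prototypes, all from $[1,2]^n$. Then a WSR model of elasticity $N\cdot\varepsilon^{-\mathcal O(\log n)}$ satisfies (1).*

*(b) There are two prototypes in $[1,2]^n$ for which (1) requires elasticity $\varepsilon^{-\Omega(\log n)}$.*

For a single discriminant, we can allow a margin without any bound on the values or weights. The next result is the $n$-dimensional version of the disk example in [7, Sect. 3.6].

**Theorem 3** *Let $0<\varepsilon\le n^{-5}$ and $o=(3/2,\dots,3/2)$. Consider the warped-linear functions $f$ such that, for $x\in[1,2]^n$,*
$$f(x)\le0\ \text{ if }\|x-o\|\le\tfrac14,\qquad f(x)>0\ \text{ if }\|x-o\|\ge\tfrac14+\varepsilon .$$
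*Their least elasticity is $\varepsilon^{-\Theta(\log n)}$.*

### 3.3 The origin dependency problem

Linear, max-linear, and nearest-neighbor classifiers have the same size whether temperatures are recorded in Celsius or in Kelvin. This fails for WSR. Let $\mathbf 1=(1,\dots,1)$.

**Theorem 4** (Shift Theorem) *Let $(f_1^*,f_2^*)$ be a WSR model of elasticity $n$ with integer weights in $[-n,n]$. The rule with scores $f_k^*(x+\mathbf 1)$ can be implemented on $[1,2]^n$ with elasticity $n^{\mathcal O(\log n)}$. For some such model, elasticity $n^{\Omega(\log n)}$ is necessary.*

All our lower bounds have the same cause. Between two of its cells, an optimal warping path does not change when that stretch of the series is multiplied by a positive number. It responds only to ratios of observations. A dtw-distance also depends on absolute amplitudes, and the model's only reference for these is the constant in column $0$. The amplitude must therefore be communicated along the series through the row index of the path. We show that this takes $\Omega(\log n)$ bits of the row index for each of $\Omega(\log n)$ time scales.

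### 3.4 Repeating the constant

This explanation suggests supplying the reference everywhere. Let $\hat x=(1,x_1,1,x_2,\dots,1,x_n,1)$.

**Theorem 5** (Interleaving Theorem) *Under the assumptions of Theorem 1(a), there are matrices $W_k$ with $\mathcal O(Nn^4)$ rows such that*
$$W_k\otimes\hat x-W_l\otimes\hat x=g_k(x)-g_l(x)$$
*for all $x\in[1,n]^n$ and all $k,l$.*

Repeating a constant feature adds nothing to a linear model. For a warped-linear model, it can reduce the elasticity by a superpolynomial factor.

## 4 Theoretical results

We derive the upper bounds from the Port Lemma and the Trellis Lemma, and the lower bounds from the Amplitude Lemma.

### 4.1 The Port Lemma

Fix $\kappa\ge1$ and let $\mathcal Z=[1,\kappa]^{d+1}$. A *port of type* $j\in\{0,\dots,d-1\}$ is a function $\alpha z_j+\beta z_{j+1}$ labeled with $j$. A *selection* from a list of ports is a subsequence with types $0,1,\dots,d-1$, in this order. Its value is the sum of its ports.

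**Lemma 1** (Port Lemma) *Suppose that a list of $P$ ports has a selection, and let $F(z)$ be the largest value of a selection. For every $m\ge(d+2)P+1$, there is a matrix $W$ with $m$ rows such that $W\otimes z=F(z)$ on $\mathcal Z$.*

*Proof* We specify $W$ by its cumulative sums $S_j(i)=w_{1j}+\dots+w_{ij}$, where $S_j(0)=0$. The score of a path is
$$S_d(m)z_d+\sum_{j=0}^{d-1}\big(S_j(b_j)z_j-S_{j+1}(a_{j+1}-1)z_{j+1}\big),\qquad a_{j+1}-1\in\{b_j-1,b_j\}.\tag{2}$$
Let $C$ bound the absolute values of all ports on $\mathcal Z$, and let $M>2dC$.

Suppose that the $t$th port is $\alpha z_j+\beta z_{j+1}$. Choose $U^t\in\mathbb R^{d+1}$ with $U^t_j=\alpha$, $U^t_{j+1}=-\beta$, and
$$U^t_lz_l-U^t_{l+1}z_{l+1}\le-M\quad\text{on }\mathcal Z\text{ for all }l\ne j.$$
As $z$ is positive, we can do so by choosing the remaining elements successively, moving away from $j$ and $j+1$. Next set $U^0_d=0$ and choose $U^0_{d-1},\dots,U^0_0$ such that
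$$U^0_lz_l-\gamma z_{l+1}\le-M\quad\text{on }\mathcal Z\text{ for all }\gamma\in\{0,U^0_{l+1},\dots,U^P_{l+1}\}.$$

Let $S(1)=U^0$. For $t=1,\dots,P$, append a *phase* of $d+2$ rows. Its first $d+1$ rows replace the elements of $U^0$ by those of $U^t$, one at a time from right to left. Its last row returns to $U^0$. All remaining rows have $S(i)=U^0$. In particular, $S_d(m)=0$.

Consider the $j$th term of the sum in (2). If element $j$ is unreplaced in row $b_j$, the term is at most $-M$. Otherwise, row $b_j$ belongs to some phase $t$, and element $j+1$ equals $U^t_{j+1}$ in both rows $b_j-1$ and $b_j$. The term is then the $t$th port if that port has type $j$, and is at most $-M$ if not.

Since the rows $b_j$ are non-decreasing, every path either collects a selection or scores at most $-M+dC<F(z)$. Conversely, a selection $t_0<\dots<t_{d-1}$ is collected by the path that leaves column $j$ horizontally in the row where the replacement by $U^{t_j}$ is complete. □

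### 4.2 The Trellis Lemma

A *trellis* is a graph with layers $1,\dots,n$, edges between consecutive layers, and at least one path through all layers. A node $u$ in layer $j$ carries an affine function $\alpha_ux_j+\beta_u$. The *value* of the trellis is the largest sum of these functions along such a path.

**Lemma 2** (Trellis Lemma) *Let $\eta>0$. Consider at most $N$ trellises with at most $K$ nodes per layer, whose biases satisfy $\beta_u\in\eta\mathbb Z$ and $|\beta_u|\le\eta K$. On $[1,\kappa]^n$, the maximum of their values is a warped-linear function of elasticity $N(nK)^{\mathcal O(\log n)}$, and also of every larger elasticity.*

*Proof* We first move the biases to column $0$. Replace each node $u$ by the pairs $(u,b)$ with $b\in\eta\mathbb Z$ and $|b|\le\eta nK$. Give each pair slope $\alpha_u$ and no bias. Join $(u,b)$ to $(u',b')$ if $uu'$ is an edge and $b=\beta_u+b'$. In layer $n$, keep only the pairs $(u,\beta_u)$. Add a layer $0$ with one node of slope $b$ for each $b$, joined to the pairs $(u,b)$ of layer $1$. Since $x_0=1$, the value is unchanged. Each layer now has at most $K'=K(2nK+1)$ nodes.

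Next, we define a list $\mathcal L(u,u')$ for copies $u,u'$ of nodes in layers $i<j$:

- If $j=i+1$, the list has the single entry $(u,u')$ if the nodes are adjacent, and is empty otherwise.
- If $j>i+1$, create a fresh copy $u''$ of each node in layer $\lfloor(i+j)/2\rfloor$. Concatenate the lists $\mathcal L(u,u'')\,\mathcal L(u'',u')$ over these copies.

Concatenate $\mathcal L(u,u')$ over all trellises and all pairs of nodes in their layers $0$ and $n$. The result has at most $NK'^2(2K')^{\lceil\log n\rceil}$ entries.

All entries that mention an inner copy $u''$ lie in its sublist $\mathcal L(u,u'')\,\mathcal L(u'',u')$. No further copy in the same layer is created inside this sublist. Hence the copies in an inner layer have disjoint sublists, and we number them $\nu=1,2,\dots$ in the order of these sublists. Put $\nu=0$ in layers $0$ and $n$.

Turn an entry $(u,u')$ with $u$ in layer $j$ into the port
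$$\big(\alpha_u-M\nu(u)\big)x_j+M\nu(u')x_{j+1}$$
of type $j$, adding $\alpha_{u'}x_n$ if $j=n-1$. If a selection enters an inner layer $j$ at copy $u'$ and leaves it from copy $u$, then $\nu(u)\ge\nu(u')$. It pays the penalty $M(\nu(u)-\nu(u'))x_j$.

A selection without penalties is a path in one of the trellises and has the value of that path. Every path arises in this way, by induction over the recursion. For large $M$, only these selections can be optimal. The assertion follows from Lemma 1. □

### 4.3 Proofs of the upper bounds

*Proof of Theorems 1(a) and 2(a)* Let $\Phi(t)=n\sum_{l=1}^n|t-l|$ for $q=1$, and $\Phi(t)=nt^2$ for $q=2$. For every prototype $y$ and every segment $[a,b]$ of rows, the function
$$\phi_{a,b}(t)=\Phi(t)-\sum_{i=a}^b|t-y_i|^q$$
is convex. Moreover,
$$\sum_{j=1}^n\Phi(x_j)-\operatorname{dtw}_q(x,y)=\max_p\sum_{j=1}^n\phi_{a_j,b_j}(x_j).\tag{3}$$
The sum $\sum_j\Phi(x_j)$ is common to all classes and cancels in the log-odds. Warping paths are the paths of a trellis whose nodes are the admissible segments $[a,b]$.

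For $q=1$, each $\phi_{a,b}$ is a maximum of at most $n+1$ affine functions with integer biases of size $\mathcal O(n^3)$. Split each node into one node per affine function and apply Lemma 2 to each class.

For $q=2$, let $\eta=\varepsilon/(8n)$. Take the tangents of $\phi_{a,b}$ on a grid in $[1,2]$ with spacing at most $\eta$ and $\mathcal O(1/\eta)$ points. Their biases are $\mathcal O(n)$, and we round them down to $\eta\mathbb Z$. Since $\phi_{a,b}''\le2n$, the maximum of the rounded tangents lies between $\phi_{a,b}-2\eta$ and $\phi_{a,b}$. Splitting the nodes as before approximates (3) from below within $\varepsilon/4$. Lemma 2 applies with $K=(n/\varepsilon)^{\mathcal O(1)}$, and $|f_k|\le4n^2\le\varepsilon^{-1/2}$. □

*Proof of the upper bounds in Theorems 3 and 4* For Theorem 3, every layer consists of the rounded tangents of $(t-3/2)^2-1/(16n)$, and all edges are present. The value approximates $\|x-o\|^2-1/16$ from below within $\varepsilon/4$, so it has the required signs. Now apply Lemma 2.

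For Theorem 4, use the trellis of segments of each weight matrix, with columns $0$ and $1$ merged into one layer. A segment with weight sum $\alpha$ contributes $\alpha x_j+\alpha$ if $j\ge1$, and $\alpha$ if $j=0$. Lemma 2 applies with $\eta=1$ and $K=n^{\mathcal O(1)}$. □

*Proof of Theorem 5* For the input $\hat x$, ports of types $2j-2$ and $2j-1$ are arbitrary affine functions of $x_j$. We call them *entries* and *exits* for $j$. A run of consecutive ports of one type acts like their maximum. We may therefore use convex piecewise linear functions as ports, at the cost of one port per piece.

Fix a prototype $y$. Then $\phi_{a,b}=A_a+B_b$, where
$$A_a(t)=\sum_{i<a}|t-y_i|,\qquad B_b(t)=\Phi(t)-\sum_{i\le b}|t-y_i|$$
are convex with at most $n+1$ pieces. For $i=1,\dots,n$, append the following ports, all with *tag* $i$:

1. for $j=1,\dots,n$, the entry $A_i(x_j)$ followed by the exit $B_i(x_j)$;
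2. then, if $i<n$, the entries $A_{i+1}(x_j)$ for $j=2,\dots,n$.

For $j=1$ keep only the entry $A_1$, and for $j=n$ keep only the exit $B_n$.

The exit $B_b$ for $j$ comes after an entry $A_a$ for $j$ exactly if $a\le b$. An entry for $j+1$ comes after that exit exactly if its tag is at least $b$. Add $M$ times the tag to all exits with $j<n$, and subtract $M$ times the tag from all entries with $j>1$. For large $M$, an optimal selection follows each exit by an entry with the same tag. This means $a_{j+1}\in\{b_j,b_j+1\}$. Such selections correspond exactly to warping paths, so the best value is (3).

Concatenate the lists of all prototypes of a class. In the $\nu$th list, add $M'\nu$ to the entry for $j=1$ and subtract $M'\nu$ from the exit for $j=n$. For large $M'$, an optimal selection stays within one list. There are $\mathcal O(Nn^3)$ ports, and Lemma 1 with $d=2n$ completes the proof. □

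### 4.4 The Amplitude Lemma

We first fix a way to break ties. Number the cells of the grid and give the $l$th cell the secondary weight $2^{-l}$. The *canonical path* at $x$ is the optimal path with the largest secondary weight. It is unique.

Consider a two-class model with matrices $W,W'$ and canonical paths $p,p'$ at $x$. Its *slope vector* is $v(x)=w_p-w'_{p'}$, so that
$$f_1(x)-f_2(x)=v(x)^{\mathsf T}(1,x).$$
Both paths end in row $m$. Hence the last element $v_n$ takes at most $m^2$ values.

Let $r=2^h<n$ and $\lambda>0$, and let $\mathcal Q\subseteq[\lambda,2\lambda]^r$ be an axis-parallel cube of side $s$. A *test family* consists of a set $\mathcal G\subseteq\mathcal Q$ with at least half the volume of $\mathcal Q$, and a map $X:\mathcal G\to\mathbb R^n$ such that the series $X(\xi)$ begins with $\xi$. We require both to be semialgebraic, which makes all sets below measurable.

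The model *resolves amplitudes to precision $\delta$* on the test family if the following holds for all $j\in[r]$ with $j\equiv1\pmod4$: whenever $\xi,\xi'\in\mathcal G$ have the same triple
$$\big(v_j(X(\xi)),\ v_n(X(\xi)),\ \xi_{j+1}/\xi_j\big),$$
we have $|\xi_j-\xi'_j|\le\delta s$.

**Lemma 3** (Amplitude Lemma) *Let $h$ be sufficiently large and $0<\delta\le r^{-20}$. A model that resolves amplitudes to precision $\delta$ on a test family has elasticity $m\ge\delta^{-h/50}$.*

The proof needs three auxiliary results.

**Lemma 4** *Suppose that the canonical paths of a matrix at $x$ and $x'$ both contain the cells $(i,j)$ and $(i',j')$, where $j<j'$. If $\rho>0$ and $x'_l=\rho x_l$ for $j\le l\le j'$, then the paths agree between these cells.*

*Proof* Among all paths between the two cells, the subpath of a canonical path uniquely maximizes first the score and then the secondary weight. Otherwise we could exchange it for a better one. Multiplying all scores by $\rho$ does not change this order. □

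For $0\le u\le h$, divide the columns $[r]$ into $2^u$ intervals of equal length, the *windows of depth $u$*.

**Lemma 5** *To every warping path $p$ and window $J$, one can assign a cell of $p$ with column in $J$, called its anchor, with the following property. Let $A_u$ be the list of anchors at depth $u$ of a random warping path with any distribution. Then*
$$\sum_{u=2}^{h-1}2^{-u}H(A_u)\le2\log m+(h-2)\big(h+4+2\log(1+\log m)\big).$$

*Proof* The rows that $p$ visits within $J$ form an interval $R_J$. Let $e_J=\lfloor\log|R_J|\rfloor$, and let $i_J$ be the smallest multiple of $2^{e_J}$ in $R_J$. The anchor is the first cell of $p$ in row $i_J$ and window $J$.

Put $e_*=\lfloor\log m\rfloor$, so that $e_J$ takes at most $1+e_*$ values. Let $J^+$ be the parent window of $J$. From $R_J\subseteq R_{J^+}$ we obtain $e_J\le e_{J^+}$ and $|i_J-i_{J^+}|<2^{e_{J^+}+1}$. Given $e_{J^+}$, $i_{J^+}$, and $e_J$, at most $2^{e_{J^+}-e_J+2}$ values remain for $i_J$. Therefore,
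$$H(e_J,i_J\mid e_{J^+},i_{J^+})\le\mathbb E[e_{J^+}-e_J]+2+\log(1+e_*).$$
For the root window, the same bound holds without conditioning if we put $e_{J^+}=e_*$.

Let $\bar e_l$ be the average of $\mathbb E e_J$ over the windows of depth $l$, and let $\bar e_{-1}=e_*$. The numbers $\gamma_l=\bar e_{l-1}-\bar e_l$ are non-negative and sum to at most $\log m$. The column of an anchor has entropy at most $h$. The chain rule over all windows of depth at most $u$ gives
$$2^{-u}H(A_u)\le\sum_{l=0}^u2^{l-u}\gamma_l+4+2\log(1+e_*)+h.$$
When we sum over $u$, each $\gamma_l$ receives total weight at most $2$. □

**Lemma 6** *Let $b\le r$, and let $\mathcal E$ be a measurable subset of an axis-parallel cube of side $s$ in $[\lambda,2\lambda]^b$. Suppose that $\zeta,\rho\zeta\in\mathcal E$ with $\rho>1$ implies $\rho-1\le\delta s/\lambda$. Then $\operatorname{vol}\mathcal E\le11r\delta\,s^b$.*

*Proof* Let $\rho_\nu=1+2\nu\delta s/\lambda$ for the integers $0\le\nu\le1/(4r\delta)$. Since $s\le\lambda$, we have $\rho_\nu\le1+s/(2r\lambda)<2$. For $\nu<\nu'$, it follows that $\rho_{\nu'}/\rho_\nu-1>\delta s/\lambda$. Thus the sets $\rho_\nu\mathcal E$ are disjoint.

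There are at least $1/(4r\delta)$ such sets, and each has volume at least $\operatorname{vol}\mathcal E$. They all lie in one cube of side $s(1+1/r)$, whose volume is at most $\mathrm e\,s^b$. The claim follows from $4\mathrm e<11$. □

*Proof of the Amplitude Lemma* Draw $\xi$ uniformly from $\mathcal G$. Let $A_u$ and $A'_u$ be the anchor lists of the two canonical paths at $X(\xi)$. For $2\le u\le h-1$, define the signature $\sigma_u=(A_u,A'_u,v_n)$. We show that every value $\sigma$ of this signature has small probability.

Group the windows of depth $u$ into $2^{u-2}$ *blocks* of four consecutive windows. For a block $B$, let $\mathcal E_B$ be the projection of $\{\xi\in\mathcal G:\sigma_u=\sigma\}$ to the coordinates in $B$. The two middle windows of $B$ contain at least four consecutive columns, and hence a column $j\equiv1\pmod4$.

Suppose that $\xi$ and $\xi'$ have signature $\sigma$, and that $\xi'_l=\rho\xi_l$ for all $l\in B$, where $\rho>1$. The anchors of the first and fourth windows enclose column $j$. By Lemma 4, applied to both matrices, $v_j$ is the same at both inputs. So are $v_n$ and the ratio $\xi_{j+1}/\xi_j$. The hypothesis gives
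$$(\rho-1)\lambda\le\xi'_j-\xi_j\le\delta s.$$

Thus Lemma 6 applies to every $\mathcal E_B$. The inputs with signature $\sigma$ lie in the product of these sets, and so
$$\Pr(\sigma_u=\sigma)\le2\,(11r\delta)^{2^{u-2}}.$$
With $D=\log(1/\delta)$, we obtain
$$2^{u-2}(D-h-4)-1\le H(\sigma_u)\le H(A_u)+H(A'_u)+2\log m .$$
Multiply by $2^{-u}$, sum over $2\le u\le h-1$, and apply Lemma 5 to both paths. This yields
$$5\log m+\frac12\ge(h-2)\Big(\frac D4-\frac{9h}4-9-4\log(1+\log m)\Big).$$

Recall that $D\ge20h$. If $\log m>D^2$, the claim holds. Otherwise, the last factor is at least $11D/80-9-4\log(1+D^2)$, which exceeds $D/8$ for large $h$. Hence $5\log m\ge hD/10$ for large $h$. □

### 4.5 Proofs of the lower bounds

Throughout this section, $r=2^h$ is the largest power of two with $r\le n^{1/62}$. Thus $h=\Omega(\log n)$. The next lemma recovers slopes from decisions.

**Lemma 7** *Let $\tau:\mathcal Q\to\mathbb R$ be continuous and piecewise affine with finitely many polyhedral pieces, and let $z\in\mathbb R^{n-r-1}$. Suppose that, for every $\xi\in\mathcal Q$, the value of $f_1-f_2$ at $(\xi,z,t)$ is positive for $t$ slightly below $\tau(\xi)$ and negative for $t$ slightly above. Then there is a test family, contained in the interiors of the pieces, on which $v_n\ne0$ and*
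$$v_j/v_n=-\partial_j\tau(\xi)\quad\text{for all }j\in[r].$$

*Proof* By continuity, $f_1=f_2$ at $x^*=(\xi,z,\tau(\xi))$. Put $X(\xi)=(\xi,z,\tau(\xi)-\eta)$. For each $\xi$ and all sufficiently small $\eta>0$, we have $f_1>f_2$ at $X(\xi)$, and all paths optimal at $X(\xi)$ are also optimal at $x^*$. Fix $\eta$ such that both statements hold on at least three quarters of $\mathcal Q$. On this set, $v=v(X(\xi))$ satisfies
$$v^{\mathsf T}(1,x^*)=0<v^{\mathsf T}(1,X(\xi)),$$
which implies $v_n\ne0$.

Only finitely many vectors $v$ occur. For each of them, the function $\xi\mapsto v^{\mathsf T}(1,\xi,z,\tau(\xi))$ is affine on each piece of $\tau$. Discard its zeros on every piece where it is not identically zero, and discard the boundaries of the pieces. This removes a null set. Near every remaining point, the function belonging to its own vector $v$ vanishes identically. Differentiation gives $v_j+v_n\partial_j\tau=0$. □

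*Proof of Theorem 1(b)* Let $L=r^{20}$, $T=2rL^2$, and $\mu_j=3T(r+j)$ for $j\in[r+2]$. The prototypes of classes $1$ and $2$ are
$$\begin{aligned}
y&=(\mu_1+1,\dots,\mu_1+L,\ \dots,\ \mu_r+1,\dots,\mu_r+L,\ \mu_{r+1},\dots,\mu_{r+1},\ \mu_{r+2}),\\
y'&=(\mu_1,\dots,\mu_r,\ \mu_{r+1},\dots,\mu_{r+1},\ \mu_{r+2}+T).
\end{aligned}$$
Here $\mu_{r+1}$ is repeated to reach length $n$. All values are $\mathcal O(r^{42})$ and hence lie in $[n]$. Consider the inputs
$$x=(\mu_1+t_1,\dots,\mu_r+t_r,\ \mu_{r+1},\dots,\mu_{r+1},\ \mu_{r+2}+t),\qquad t_j\in[0,L],\quad t\in[0,T].$$
Their first $r$ elements fill a cube $\mathcal Q\subseteq[\mu_1,2\mu_1]^r$ of side $L$.

Call $[\mu_j,\mu_j+T]$ the $j$th *band*. For either prototype, there are warping paths that align only elements of the same band. They all have the same cost, which is at most $3T/2$. Aligning two different bands costs at least $2T$. Therefore,
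$$g_1(x)-g_2(x)=T-2t-\sum_{j=1}^r\psi(t_j),\qquad\psi(t_j)=\sum_{l=1}^L|t_j-l|-t_j .$$
Since $|\psi|<L^2$, this difference changes sign at some $t\in(T/4,3T/4)$.

Lemma 7 thus applies to every model that implements the rule, with $\partial_j\tau=-\psi'(t_j)/2$. The derivative $\psi'$ takes a different value on each of the $L$ unit intervals of $[0,L]$. Hence $v_j$ and $v_n$ determine $t_j$ up to $1$, and the model resolves amplitudes to precision $1/L$. Lemma 3 gives
$$m\ge L^{h/50}=2^{2h^2/5}=n^{\Omega(\log n)}.\qquad\square$$

The proof of Lemma 7 also works for two max-linear discriminants with $m$ components each. The test family meets at least half of the $L^r$ unit cubes of $\mathcal Q$, and each of them needs a different slope vector. Thus $m^2\ge L^r/2$, which proves the claim in Sect. 3.1.

*Proof of the lower bound in Theorem 4* Let $L=72r^{20}$ and $T=2rL^2$. The matrix of $f_1^*$ has $n$ rows and is zero outside the column pairs $(4l-3,4l-2)$ with $l\in[r/4]$. In the $l$th pair, row $4L(l-1)+2i$ holds $(2Li,-i^2)$ for $i\in[2L]$. All other entries of the pair are $-n$.

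A path that avoids the entries $-n$ crosses each pair horizontally in one of its special rows. Every combination of special rows is possible, because the path can descend in the zero columns. The positive entries of the matrix sum to $\mathcal O(rL^3)=o(n)$. For $z\in[2,3]^n$, all other paths therefore have negative score, while choosing $i=1$ in each pair gives a positive score. Hence
$$f_1^*(z)=\sum_{j\in[r],\ j\equiv1\ (\mathrm{mod}\ 4)}\ \max_{i\in[2L]}\big(2Liz_j-i^2z_{j+1}\big).$$
Each maximum is at most $L^2z_j^2/z_{j+1}\le9L^2/2$, so $0<f_1^*(z)<T$.

The matrix of $f_2^*$ has $-2T$ in its top left cell, $T$ in its bottom right cell, and zeros elsewhere. Then $f_2^*(z)=T(z_n-2)$. All weights are integers in $[-n,n]$.

Let $\mathcal Q$ be the cube of side $1/4$ with $x_j\in[7/4,2]$ for $j\equiv1\pmod4$, and $x_j\in[1,5/4]$ for the other $j\in[r]$. Fix $x_{r+1}=\dots=x_{n-1}=1$. The shifted rule changes its decision at
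$$x_n=\tau=1+f_1^*(x+\mathbf 1)/T\in(1,2).$$

Let $j\equiv1\pmod4$. By Lemma 7, the slopes $v_j$ and $v_n$ of an implementing model determine $\partial_j\tau=2Li/T$, where $i$ is the maximizing index. This index is the integer nearest to $L\theta$, where $\theta=(x_j+1)/(x_{j+1}+1)$. Thus the slopes confine $\theta$ to an interval of length $1/L$.

For a fixed ratio $\gamma=x_{j+1}/x_j\le5/7$, we have
$$\frac{d\theta}{dx_j}=\frac{1-\gamma}{(x_{j+1}+1)^2}\ge\frac27\cdot\frac{16}{81}>\frac1{18}.$$
The slopes and the ratio therefore determine $x_j$ up to $18/L$. The model resolves amplitudes to precision $72/L=r^{-20}$, and Lemma 3 gives $m\ge n^{\Omega(\log n)}$. □

*Proof of Theorem 2(b)* Let $s=r^{-2}$ and $\mu_j=5/4+j/(4r)$ for $j\in[r]$. The prototypes of classes $1$ and $2$ are
$$y=(\mu_1+s,\dots,\mu_r+s,2,\dots,2),\qquad y'=(\mu_1,\mu_1,\dots,\mu_r,\mu_r,2,\dots,2).$$
Put $X(\xi)=(\xi,2,\dots,2)$ with $\xi_j=\mu_j+t_j$ and $t_j\in[0,2s]$. The bands are now the intervals $[\mu_j,\mu_j+2s]$ and the point $2$. A path that stays within bands costs $\mathcal O(r^{-3})$, and any other path costs $\Omega(r^{-2})$. Thus
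$$(g_1-g_2)(X(\xi))=\sum_{j=1}^r\big(2t_j^2-(s-t_j)^2\big).\tag{4}$$
Let $\mathcal Q$ be the cube given by $t_j\in[0,s]$, and let $\eta=\varepsilon^{3/4}\le s$.

Consider a model satisfying (1). Let $f$ be one of its discriminants, and let $w$ be the embedding of its canonical path at $x=X(\xi)$. Write $\mathbf e_j$ for the $j$th unit vector. Since $f$ is convex with subgradient $(w_1,\dots,w_n)$,
$$0\le\Delta_{f,j}:=\frac{f(x+\eta\mathbf e_j)-f(x)}\eta-w_j\le\frac{f(x+\eta\mathbf e_j)-2f(x)+f(x-\eta\mathbf e_j)}\eta .$$

By convexity and the bound $|f|\le\varepsilon^{-1/2}$, the function $f$ is $8\varepsilon^{-1/2}$-Lipschitz in $x_j\in[5/4,7/4]$. The integral of the right-hand side over $t_j\in[0,s]$ telescopes to two integrals of difference quotients over intervals of length $\eta$. It is therefore at most $16\eta\varepsilon^{-1/2}$. So the mean of $\Delta_{f,j}$ over $\mathcal Q$ is at most $16r^2\varepsilon^{1/4}$.

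By Markov's inequality, the $2r$ quantities $\Delta_{f,j}$ sum to at most $64r^3\varepsilon^{1/4}$ on a set $\mathcal G$ with at least half the volume of $\mathcal Q$. On this set, (1) and (4) give
$$|v_j-(2t_j+2s+\eta)|\le64r^3\varepsilon^{1/4}+2\varepsilon/\eta\le66r^3\varepsilon^{1/4}.$$
Hence $v_j$ determines $t_j$ up to $66r^3\varepsilon^{1/4}$. Since $\varepsilon^{-1/8}\ge n^{5/8}\ge r^{38}$, this is at most $\varepsilon^{1/8}s$. Lemma 3 applies with $\delta=\varepsilon^{1/8}$ and gives $m\ge\varepsilon^{-h/400}$. □

*Proof of the lower bound in Theorem 3* Put $f_1=f$ and $f_2=0$. Let $\mathcal Q$ be the cube of side $s=\varepsilon^{1/6}$ centered at $(3/2,\dots,3/2)$. Define $X(\xi)=o+u$, where $u_j=\xi_j-3/2$ for $j\le r$ and $u_j=0$ for $r<j<n$. Choose $u_n>0$ such that $\|u\|=1/4+\varepsilon$. Then $u_n=1/4+\mathcal O(rs^2)$.

The affine component of $f$ that is active at $X(\xi)$ is positive there and non-positive on the ball of radius $1/4$ about $o$. Its gradient $\bar v=(v_1,\dots,v_n)$ thus satisfies $\bar v^{\mathsf T}u>\|\bar v\|/4$. It follows that the unit vectors in the directions of $\bar v$ and $u$ differ by at most $\sqrt{8\varepsilon}$. For $j\in[r]$, we obtain
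$$v_j/v_n=u_j/u_n+\mathcal O(\sqrt\varepsilon)=4u_j+\mathcal O(r\sqrt\varepsilon).$$
The error is $o(\varepsilon^{1/8}s)$. Lemma 3 with $\delta=\varepsilon^{1/8}$ gives $m\ge\varepsilon^{-h/400}$. □

## 5 Conclusion

The link between linear models and nearest-neighbor rules survives dynamic time warping at a quasi-polynomial cost, and this cost cannot be avoided. It comes from the single constant in the augmented input. The same constant makes the size of a WSR classifier depend on the origin of the measurement scale. Repeating it between the observations brings the cost of the nearest-neighbor rule down to a polynomial.

Our bounds are asymptotic and worst-case, and the constants in the lower bounds are small. They do not conflict with the accuracies reported in [7]. The constructions use large weights and say nothing about what training will find.

Three questions remain open. First, our lower bounds do not cover two unbounded discriminants that only have to decide correctly outside an inverse-polynomial margin. Second, the upper bounds use positive inputs, and we do not know whether they hold for unshifted data of both signs. Third, interleaving requires no change to the training algorithm, and its effect on real data remains to be tested.

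## References

1. Bellman R (1957) Dynamic programming. Princeton University Press, Princeton
2. DiCicco M, Podolskii V, Reichman D (2024) Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740
3. Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. In: IEEE symposium on foundations of computer science (FOCS). arXiv:1811.05115
4. Hajnal P, Liu Z, Turán G (2022) Nearest neighbor representations of Boolean functions. Inf Comput 285
5. Jain B (2015) Generalized gradient learning on time series. Mach Learn 100(2–3):587–608
6. Jain B (2017) Warped-linear models for time series classification. arXiv:1711.09156
7. Jain B (2021) Warped softmax regression for time series classification. Knowl Inf Syst 63:589–619
8. Jukna S (2015) Lower bounds for tropical circuits and dynamic programs. Theory Comput Syst 57:160–194
9. Pătraşcu M, Demaine ED (2006) Logarithmic lower bounds in the cell-probe model. SIAM J Comput 35(4):932–963
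10. Sakoe H, Chiba S (1978) Dynamic programming algorithm optimization for spoken word recognition. IEEE Trans Acoust Speech Signal Process 26(1):43–49
11. Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. J Comput Syst Sci 4(2):177–192
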